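# A sharp recording threshold for identifying effective synaptic interactions from covariances in linearized networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recorded neurons influence one another both directly and through hidden neurons. Brinkman, Rieke, Shea-Brown and Buice expressed the resulting effective interaction as a sum over paths, and assumed that it can be inferred without error. We determine when covariances permit this. We work in linear response theory, with a known number $N$ of neurons and one known synaptic waveform made of $m$ exponential stages.

For generic stable weights, the exact covariance functions determine the effective interactions if and only if the recorded fraction is at least $1/m$. For alpha-function synapses the threshold is one half. Below it, we construct every stable network of the same size that fits the covariances. In stable, fully connected Gaussian networks with $1/\sqrt N$ weights, any fixed fraction below the threshold forces an error of the same order in $N$ as the interaction itself, however long the recording. For a fixed number of recorded neurons and durations that are large multiples of $N$, we obtain the optimal error in closed form. The lower bounds extend to complete spike trains when the limit of high firing rates is taken first.

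## Introduction

A spike in one recorded neuron reaches another along many routes, most of which an experiment cannot see. Brinkman et al. [1] summed these routes into an *effective interaction* and showed that it differs appreciably from the true synapse in strongly coupled networks. To isolate this skew, they supposed that some inference procedure returns the effective interaction exactly. Stimulating individual neurons can in principle do so. In a passive recording, however, hidden neurons also supply common input, which must be separated from the signals they relay.

Particular inference methods are known to be biased by hidden neurons or strong recurrence [2, 3]. Liang and Brinkman [4] found that fitted filters closely follow spike train covariances. Such results leave open whether a better method would succeed. On the positive side, Wakhloo and Mizera [5] showed that the covariances of a fully observed network determine its interactions. They also recovered monosynaptic connections from the high-frequency covariances of a pair of neurons. These results do not settle the polysynaptic terms that make up the skew.

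We show that these terms obey a sharp threshold in the recorded fraction, set by the number of stages in the synaptic waveform. Above it, partial observation suffices to recover the whole path expansion. Below it, there is an ambiguity that no amount of covariance data removes.

Our closest mathematical precedent is the classification of linear systems with equal output spectra by Anderson [6] and Glover and Willems [7], applied to networks by Hayden, Yuan and Gonçalves [8]. For one-stage synapses, Theorem 1 below is essentially an instance of that classification. With more stages, the task is to find which equivalent systems are again networks of the same kind. Geiger et al. [9] used a related counting condition, no more hidden than observed variables, for discrete-time autoregressions. Their results require either non-Gaussian noise or no feedback onto the hidden variables. To our knowledge, the threshold $1/m$ and the error bounds for effective interactions are new.

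## Results

### Overview

We first describe all networks that share the recorded covariances, and illustrate the description with five neurons. Counting its free parameters gives the threshold. We then measure the ambiguity in large random networks and carry the lower bounds over to spike trains. Proofs are in the Methods.

### Model

As in [1], neuron $i$ emits a spike train $\rho_i$ with intensity
$$\lambda_i(t)=\lambda_0\,\phi\Big(\mu_i+\sum_j\mathcal J_{ij}\,g*\rho_j(t)\Big).$$
Self-couplings are allowed. All couplings share a causal waveform with Fourier transform
$$\hat g(\omega)=\frac1{a(i\omega)},\qquad a(s)=\prod_{j=1}^m(1+s/\alpha_j),\qquad \alpha_j>0 .$$
An exponential has $m=1$. A difference of exponentials has $m=2$, as does the alpha function used for the large networks in [1].

Consider a mean field state with inputs $u_i=\mu_i+\sum_j\mathcal J_{ij}\nu_j$, rates $\nu_i=\lambda_0\phi(u_i)>0$ and gains $\gamma_i=\lambda_0\phi'(u_i)>0$. In linear response theory [10, 11], the fluctuations $y_i=(\rho_i-\nu_i)/\sqrt{\nu_i}$ obey
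$$y=W\,g*y+\xi,\qquad W_{ij}=\gamma_i\mathcal J_{ij}\sqrt{\nu_j/\nu_i},\tag{1}$$
where $\xi$ is unit white noise. We call the stationary solution with Gaussian $\xi$ the *Gaussian model*. Every real $W$ can be realized at a given operating point by choosing the weights and baselines.

We call $W$ *stable* if all roots of $\chi(s)=\det(a(s)I-W)$ have negative real part. Since $|a(s)|\ge1$ for $\operatorname{Re}s\ge0$, a spectral radius below one is sufficient.

The first $n$ neurons are recorded ($R$) and the rest are hidden ($H$). Put $f=n/N$ and $P=[\,I_n\ \ 0\,]$. The recorded covariance functions have Fourier transform
$$S(\omega)=P(I-zW)^{-1}(I-\bar zW^T)^{-1}P^T,\qquad z=\hat g(\omega).\tag{2}$$
For linear Hawkes processes, Eq. (2) is exact at every firing rate [10].

The path expansion of [1], with gains evaluated at the operating point, reads
$$K(z)=zW_{RR}+z^2W_{RH}(I-zW_{HH})^{-1}W_{HR}=\sum_{\ell\ge1}K_\ell z^\ell .\tag{3}$$
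Here $K_\ell$ collects the paths of $\ell$ synapses. In the original units,
$$\hat J^{\rm eff}_{rr'}(\omega)=\gamma_r^{-1}\sqrt{\nu_r/\nu_{r'}}\;K_{rr'}(\hat g(\omega)).$$
The recorded response function is $G(z)=P(I-zW)^{-1}P^T=(I-K(z))^{-1}$.

The observer knows $g$, $N$, and the recorded rates and gains, but not the wiring diagram. We ask whether $S$ determines $K$.

### Structure of networks with equal covariances

The waveform enters through the polynomial
$$p(x,y)=\prod_{s:\,a(s)=x}\big(y-a(-s)\big)=\sum_{k,l=0}^m p_{kl}x^ky^l,$$
with roots counted by multiplicity. It equals $x+y-2$ for an exponential and $(x-y)^2-8(x+y)+16$ for an alpha function. Define
$$\mathcal L(\Delta)=\sum_{k,l}p_{kl}W^k\Delta(W^T)^l,\qquad \mathcal N=\{v:PW^jv=0\text{ for }0\le j<m\}.$$
The space $\mathcal N$ consists of the activity patterns that need at least $m$ synapses to reach a recorded neuron.

Call a real symmetric $\Delta$ *admissible* if its range lies in $\mathcal N$ and $Q=I+\mathcal L(\Delta)$ is positive definite. For such $\Delta$, take the Cholesky factorization $Q=LL^T$ and set $W_\Delta=L^{-1}WL$.

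Call $W$ *regular* if both of the following hold:

- Its eigenvalues are distinct, and $p(\zeta,\cdot)$ has distinct roots for each eigenvalue $\zeta$.
- Every root of $\chi$ is a pole of $\Phi(s)=P(a(s)I-W)^{-1}(a(-s)I-W^T)^{-1}P^T$.

The second condition says that every dynamical mode appears in the covariances.

**Theorem 1.** *Let $W$ be stable.*

*(a) For admissible $\Delta$, the network $W_\Delta$ is stable and has the same $S$ as $W$. Its response function is*
$$G_\Delta(z)=G(z)+P(I-zW)^{-1}\Delta(W^T)^mP^T.\tag{4}$$
*The terms $K_1,\dots,K_{m-1}$ are unchanged, and $K_m$ changes by $PW^m\Delta(W^T)^mP^T$.*

*(b) If $W$ is also regular, every stable $N$-neuron network with the same $S$ equals $W_\Delta$ for a unique admissible $\Delta$, up to an orthogonal change of hidden coordinates.*

Orthogonal changes of hidden coordinates affect neither $S$ nor $K$.

### Common input and hidden paths in a small circuit

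Take alpha-function synapses of weight $2$ in the circuit
$$1\leftarrow3\leftarrow5\rightarrow4\rightarrow2,$$
and record neurons 1 and 2. Neither can signal to the other, so $K=0$.

The vector $e_5$ lies in $\mathcal N$. For $\Delta=e_5e_5^T/32$,
$$Q=\begin{pmatrix}1&0&0&0&1/8\\0&1&0&0&1/8\\0&0&3/4&-1/4&-1/2\\0&0&-1/4&3/4&-1/2\\1/8&1/8&-1/2&-1/2&3/2\end{pmatrix}.$$
The leading $4\times4$ block is positive definite and its Schur complement is $15/32$, so $\Delta$ is admissible. Eq. (4) gives $G_\Delta=I+\frac12z^2\mathbf 1\mathbf 1^T$. The new circuit therefore has
$$K_{21}(z)=K_{12}(z)=\frac{z^2}{2(1+z^2)} .$$
This is a causal, decaying filter of total weight $1/4$. One circuit has no interaction and the other has a reciprocal one, yet their recorded covariances agree at every lag.

### The recording threshold

A wiring diagram specifies which entries of $W$ may be nonzero. We call it *well connected* if it has a directed cycle visiting every neuron once and satisfies the relevant condition below.

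- If $N\le mn$, the neurons split into $n$ directed chains of at most $m$ neurons, each ending at a recorded neuron.
- If $N>mn$, then for each recorded $r$ there are $n$ disjoint directed chains ending at the recorded neurons. The one ending at $r$ has $m+1$ neurons, and the others have $m$.

The complete diagram is well connected. So is an Erdős–Rényi diagram with fixed connection probability, with probability tending to one, if $f\ge1/m$ or $f\le(1-\varepsilon)/m$ for a fixed $\varepsilon>0$.

**Theorem 2.** *Almost every stable $W$ on a well-connected diagram is regular and has the following properties.*

*(a) If $f\ge1/m$, then $S$ determines $W$ among all stable $N$-neuron networks, up to an orthogonal change of hidden coordinates. In particular, it determines every effective interaction.*

*(b) If $f<1/m$, the stable $N$-neuron networks with the same $S$, modulo those changes, are parametrized by a convex set of dimension*
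$$\tfrac12(N-mn)(N-mn+1).$$
*They all share $K_1,\dots,K_{m-1}$. Some arbitrarily close to $W$ differ from it in every entry of $K_m$.*

The competing networks need not share the wiring diagram. If $W$ has no zero entries, nearby competitors have the same signs, so Dale's law does not resolve the ambiguity.

For analytic $\phi$ with $\phi,\phi'>0$, "almost every $W$" can be replaced by "almost every $\mathcal J$, at fixed baselines." The theorem thus covers the stable states of the Erdős–Rényi networks in [1], with or without Dale's law.

For alpha functions and $f<1/2$, the covariances determine the true synapse $K_1$, consistent with [5]. They do not determine $K_2$, the leading term of the skew.

### Strongly coupled large networks

An exact ambiguity might become negligible as the network grows. To test this, let all $W_{ij}$ be independent centered Gaussians of variance $\sigma^2/N$, with $0<\sigma<1$ known. This is a fully connected version of the strong coupling ensemble of [1], with baselines that hold all neurons at a common operating point. It is stable with probability tending to one, and its effective interactions have order $N^{-1/2}$.

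Write $\|K_{21}\|^2=\int|K_{21}(\hat g(\omega))|^2\,d\omega/2\pi$ for the squared $L^2$ norm of the filter. Probabilities below include the draw of the network.

**Theorem 3.** *Fix $g$, $\sigma$ and $\varepsilon>0$. There is $c>0$ such that, for all large $N$ and $2\le n\le(1-\varepsilon)N/m$, every possibly randomized estimator based on the exact function $S$ satisfies*
$$\Pr\big(\|\widehat K_{21}-K_{21}\|\ge c/\sqrt N\big)\ge c .$$
*This includes every estimator based on a recording of the Gaussian model, of any duration.*

By Theorem 2, the error can instead be made zero, with probability tending to one, when $f\ge1/m$.

For small recordings we can find the constant. We use the integrated weight $K_{21}(1)$, the quantity studied in [1]. Put
$$\mathcal E=\frac1{\sqrt{1-\sigma^2}}\prod_{j=1}^m\frac{\sigma^2}{a(\alpha_j)-\sigma^2},\tag{5}$$
and let $\mathsf Z$ be a standard normal variable.

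**Theorem 4.** *Fix $n\ge2$ and $x>0$, and record the Gaussian model for time $T=\tau N$. For every fixed $\tau$ and every sequence of estimators $\hat\theta$,*
$$\limsup_{N\to\infty}\Pr\big(\sqrt N\,|\hat\theta-K_{21}(1)|\le x\big)\le\Pr(\mathcal E|\mathsf Z|\le x).$$
*For every $\varepsilon>0$, there are a $\tau$ and an estimator for which the limit inferior is at least the right side minus $\varepsilon$. This estimator is linear in the empirical cross-correlogram.*

On the same scale, the skew $K_{21}(1)-W_{21}$ has a limiting Gaussian law with standard deviation $\sigma^2/\sqrt{1-\sigma^2}$. The two compare as follows.

| Waveform | Recording threshold | Optimal error divided by skew, $n$ fixed |
|---|---|---|
| Exponential | $1$ | $1/(2-\sigma^2)$ |
| Alpha function | $1/2$ | $\sigma^2/(4-\sigma^2)^2$ |
| $m$ equal stages | $1/m$ | $\sigma^{2m-2}/(2^m-\sigma^2)^m$ |

### From covariances to spike trains

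Spike trains contain more than their covariances. This extra information disappears as $\lambda_0\to\infty$ at fixed $W$ and fixed inputs $u_i$. In that limit the input fluctuations neglected in [1] vanish.

**Theorem 5.** *Fix $N$, $T$ and a twice continuously differentiable $\phi$. Start the spiking network from its mean field state at time $-t_0$, and observe the recorded spikes on $[0,T]$. Let $\lambda_0\to\infty$ as above, and then $t_0\to\infty$. The following converge to their values in the Gaussian model:*

- *the total variation distance between the recordings of any two stable networks;*
- *the least Bayes risk, for any bounded loss and any prior on stable networks.*

Thus the networks of Theorem 1(a) become indistinguishable. The lower bounds in Theorems 3 and 4 also hold for estimators that use all recorded spike times, provided these limits precede $N\to\infty$.

## Discussion

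For covariance-based inference in this model, the error-free measurement assumed in [1] is generically possible exactly when $f\ge1/m$. The reason is that a waveform of $m$ stages satisfies an algebraic identity, $p(1/\hat g,1/\overline{\hat g})=0$. This identity lets a path of $m$ synapses be traded against common input. The trade requires an activity pattern that stays invisible for $m$ steps, and each step exposes $n$ dimensions of the network.

The practical size of the ambiguity depends strongly on the waveform. In the setting of Theorem 4, it is at least half the skew for exponential synapses and at most one ninth of it for alpha functions. A known rise time therefore helps greatly, even well below the threshold.

Several questions remain. Theorem 2(a) assumes exact covariances and does not bound the recording time needed. Our lower bounds do not exclude gains from prior knowledge of sparsity, or from higher-order correlations at finite firing rates. We have also not determined the optimal constant in Theorem 3. Stimulation avoids the ambiguity altogether, because it measures the response $G$ that changes in Eq. (4).

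## Methods

Constants $c,C>0$ may change from line to line. Unmarked matrix norms are operator norms.

### The waveform polynomial

Write $a(s)=a_ms^m+a_{m-1}s^{m-1}+\cdots$. If $s_j$ and $t_k$ are the roots of $a=x$ and $a=y$, then
$$p(x,y)=a_m^m\prod_{j,k}(s_j+t_k).\tag{6}$$
Hence $p$ is a real symmetric polynomial, monic of degree $m$ in each variable. In particular, $p_{km}=\delta_{k0}$. By definition, $p(a(s),a(-s))=0$.

Eq. (6) shows that $p(x,y)\ne0$ when all the $s_j$ and $t_k$ have negative real part. This holds for $|x|,|y|<1$, and also when $x,y$ are eigenvalues of a stable $W$. The eigenvalues of $\mathcal L$ are the values of $p$ at pairs of eigenvalues of $W$. So for stable $W$, the map $\mathcal L$ is a bijection of the real symmetric matrices.

Finally, $p(x,\cdot)$ has distinct roots for all but finitely many $x$. As $x\to+\infty$, we have $s_j\sim(x/a_m)^{1/m}e^{2\pi ij/m}$ and
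$$(-1)^ma(-s_j)=x-2a_{m-1}s_j^{m-1}(1+o(1)).$$
Since $a_{m-1}>0$, these $m$ numbers are eventually distinct. The discriminant $\mathfrak d(x)$ of $p(x,\cdot)$ is therefore a nonzero polynomial.

### Derivation of the equivalent networks (Theorem 1)

**Part (a).** Since $\Delta(W^T)^lP^T=0$ for $l<m$,
$$\mathcal L(\Delta)P^T=\Delta(W^T)^mP^T,\qquad P\mathcal L(\Delta)P^T=0.\tag{7}$$
Thus $PQP^T=I$, which gives $PL=P$ and $LP^T=QP^T$.

Put $F=P(I-zW)^{-1}$. Then $P(I-zW_\Delta)^{-1}=FL$, so
$$S_\Delta=FQF^*,\qquad G_\Delta=FQP^T.$$
The second identity and Eq. (7) prove Eq. (4).

From $FW=z^{-1}(F-P)$ we get $FW^k\Delta=z^{-k}F\Delta$ for $k\le m$. At $z=\hat g(\omega)$ it follows that
$$F\mathcal L(\Delta)F^*=p(1/z,1/\bar z)\,F\Delta F^*=0.\tag{8}$$
Hence $S_\Delta=S$. Similarity preserves stability. The claims about $K_\ell$ follow from $K_\Delta-K=G^{-1}(G_\Delta-G)G_\Delta^{-1}$ and
$$G_\Delta-G=z^mPW^m\Delta(W^T)^mP^T+O(z^{m+1}).$$

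**Part (b).** Let $W'$ be stable with the same $S$. It has the same rational function $\Phi$, because $S(\omega)=|a(i\omega)|^2\Phi(i\omega)$. Every pole of $\Phi$ in the left half-plane is a root of $\det(a(s)I-W')$. By regularity, $W'$ therefore has the same $N$ distinct eigenvalues $\zeta_i$ as $W$.

Let $r_i,\ell_i$ be dual right and left eigenvectors of $W$. The roots $s_1,\dots,s_m$ of $a(s)=\zeta_i$ are distinct, since the numbers $a(-s_j)$ are. The residue of $\Phi$ at $s_j$ is the nonzero rank-one matrix
$$a'(s_j)^{-1}(Pr_i)\,\ell_i^T(a(-s_j)I-W^T)^{-1}P^T.$$
Comparing with $W'$, we can scale its eigenvectors so that $Pr_i'=Pr_i\ne0$.

Define $V$ by $Vr_i'=r_i$. Then $W'=V^{-1}WV$ and $PV=P$. These two equations determine $V$ uniquely, so $V$ is real.

Write $VV^T-I=\mathcal L(\Delta)$ with $\Delta$ symmetric. Equality of the spectra gives
$$P(a(s)I-W)^{-1}\mathcal L(\Delta)(a(-s)I-W^T)^{-1}P^T=0 .$$
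Take the residue at $s_j$ and use $\ell_i^T\mathcal L(\Delta)=\ell_i^T\Delta\,p(\zeta_i,W^T)$. This yields
$$\ell_i^T\Delta\prod_{k\ne j}\big(W^T-a(-s_k)I\big)P^T=0,\qquad j=1,\dots,m.$$
The polynomials $\prod_{k\ne j}(y-a(-s_k))$ span all polynomials of degree below $m$. The $\ell_i$ span $\mathbb C^N$. Hence $\Delta(W^T)^lP^T=0$ for $l<m$, and $\Delta$ is admissible.

Finally, $V=LU$ with $U$ orthogonal and $PU=P$, so $U$ acts only on hidden coordinates. Uniqueness of $V$ gives uniqueness of $\Delta$. ∎

### Counting the free parameters (Theorem 2)

A polynomial in the permitted weights is nonzero almost everywhere if it is nonzero at one point.

**Regularity.** The first condition says that the discriminant of the characteristic polynomial of $W$ and $\det\mathfrak d(W)$ are nonzero. For stable $W$, the second follows if the polynomial $\chi(s)\chi(-s)\Phi_{11}(s)$ shares no root with $\chi$. This is the nonvanishing of a resultant.

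Take $W$ to be $t$ times the permutation matrix of the spanning cycle, with $0<t<1$. It is stable, and it satisfies the first condition for all but finitely many $t$. Its eigenvalues are $\zeta_k=te^{2\pi ik/N}$, and
$$\Phi_{11}(s)=\frac1N\sum_k\frac1{(a(s)-\zeta_k)(a(-s)-\bar\zeta_k)} .$$
This has a pole at each of the simple roots of $\chi$, so the resultant is nonzero.

**Rank.** Let $\mathcal O$ stack $P,PW,\dots,PW^{m-1}$, so that $\mathcal N=\ker\mathcal O$. Put unit weights on the chains and zero elsewhere. Then $e_r^TW^j$ selects the $j$th predecessor of $r$.

If $N\le mn$, this example has $\operatorname{rank}\mathcal O=N$. Thus $\mathcal N=0$ almost everywhere, and Theorem 1 gives (a).

If $N>mn$, the examples show that, almost everywhere, $\mathcal O$ has rank $mn$ and no recorded row $e_r^TW^m$ lies in its row space. The admissible matrices form an open convex neighborhood of zero among the symmetric matrices on $\mathcal N$. This gives the dimension. Choose $v\in\mathcal N$ such that $PW^mv$ has no zero entry. Then $\Delta=tvv^T$ changes every entry of $K_m$ for small $t\ne0$. ∎

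**Random diagrams.** Fix the connection probability. A random digraph has a spanning cycle with probability tending to one. A random bipartite graph has a matching covering its smaller side, with probability tending to one as its larger side grows [12].

Build the chains backwards in $m-1$ rounds, each time matching their current first neurons with unused neurons. Each round examines fresh edges, and its larger side has size at least $cN$. If $N\le mn$, this exhausts the neurons. If $mn\le(1-\varepsilon)N$, at least $\varepsilon N$ neurons remain. Each chain can then be extended by one of them, except with total probability at most $ne^{-cN}$.

**Fixed baselines.** Solve the mean field equations for the weights on the spanning cycle. This parametrizes all pairs $(\mathcal J,u)$ analytically by $u$ and the remaining weights, a Euclidean space of the same dimension as the space of weights.

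Near $\mathcal J=0$, $u=\mu$, the map $\mathcal J\mapsto W$ has invertible derivative. A nonzero polynomial in $W$ therefore pulls back to a nonzero analytic function. Its zero set is null, and so is the smooth image of that set in the space of $\mathcal J$.

### Lower bound below the threshold (Theorem 3)

We use three standard facts.

**(F1)** For a $d\times d$ matrix $M$ of independent centered Gaussians of variance $\sigma^2/d$, we have $\limsup_d\|M^k\|\le(k+1)\sigma^k$ almost surely for each $k$ [13]. By submultiplicativity, for any $\bar\sigma>\sigma$ there is $C$ such that $\|M^k\|\le C\bar\sigma^k$ for all $k$, with probability tending to one. Each moment of $\|M\|$ is also bounded.

**(F2)** The pseudoinverse of a standard Gaussian $n\times(n+k)$ matrix $Y$, with $k\ge4$, satisfies
$$\Pr\big(\|Y^+\|\ge te\sqrt{n+k}/(k+1)\big)\le t^{-(k+1)}\qquad(t\ge1)$$
[14, Prop. 10.4].

**(F3)** Suppose a vector field $X(W)$ and its weak derivative $DX$ are square integrable. Its Gaussian divergence $\delta$ satisfies $\mathbb E[h\delta]=\mathbb E[X\cdot\nabla h]$ for $h$ in the Gaussian Sobolev space, and
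$$\mathbb E\delta^2\le(N/\sigma^2)\,\mathbb E\|X\|_F^2+\mathbb E\|DX\|_F^2$$
[15, Prop. 1.3.1].

The argument is the integration by parts behind the van Trees inequality [16], applied in a direction that leaves the data unchanged.

**Step 1: the direction.** Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and set
$$v_r=\Pi(W^T)^me_r,\qquad\Delta=v_1v_2^T+v_2v_1^T,$$
$$A=\tfrac12(I-P^TP)\mathcal L(\Delta)(I+P^TP),\qquad X=WA-AW .$$
By Eq. (7), $PA=0$ and $A+A^T=\mathcal L(\Delta)$. The curve $(I+tA)^{-1}W(I+tA)$ has velocity $X$ at $t=0$. Along it, $\chi$ is constant, and the derivatives of $S$ and $G$ at $t=0$ are $F\mathcal L(\Delta)F^*$ and $F\mathcal L(\Delta)P^T$.

Let $\Psi(W)$ list the coefficients of $\chi(s)$ and $\chi(s)\chi(-s)\Phi(s)$. This polynomial map determines $S$. Put $\theta=(K_m)_{21}$. Eqs. (7) and (8), which do not require stability, give
$$X\cdot\nabla\Psi=0,\qquad X\cdot\nabla\theta=|v_1|^2|v_2|^2+(v_1^Tv_2)^2.\tag{9}$$

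**Step 2: conditioning of $\mathcal O$.** Let $\mathcal V_j$ be the span of the rows of $P,\dots,PW^{j-1}$, and let $\Pi_j$ project onto $\mathcal V_j^\perp$. Set $U_1=P$. For $2\le j\le m$, let the rows of $U_j$ be an orthonormal basis of $\mathcal V_j\cap\mathcal V_{j-1}^\perp$, chosen as a function of $U_1W,\dots,U_{j-1}W$.

Reveal $U_1W,U_2W,\dots$ in order. By rotational invariance, $Y_j=U_jW\Pi_j$ is conditionally an $n\times(N-jn)$ Gaussian matrix on $\mathcal V_j^\perp$, with entry variance $\sigma^2/N$. For $j<m$ it has at least $\varepsilon N$ more columns than rows. By (F2), each fixed moment of $\|Y_j^+\|$ is bounded for large $N$.

Put $R_j=PW^{j-1}U_j^T$. The rows of $U_iW$ lie in $\mathcal V_j$ for $i<j$, so
$$PW^j\Pi_j=R_jY_j,\qquad R_1=I,\qquad R_{j+1}=R_jY_jU_{j+1}^T .$$
In the basis $U_1,\dots,U_m$, the matrix $\mathcal O$ is block triangular with diagonal blocks $R_j$. Hence $\|\mathcal O^+\|$ and $\|R_m^{-1}\|$ are bounded by fixed polynomials in $\|W\|$ and the $\|Y_j^+\|$ with $j<m$. Both have bounded moments.

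Given $U_1W,\dots,U_{m-1}W$, the vectors $v_r^T=e_r^TR_mY_m$ are centered and jointly Gaussian. Their squared norms have nonnegative covariance. Therefore
$$\mathbb E|v_1|^2|v_2|^2\ge\varepsilon^2\sigma^4\,\mathbb E\|R_m^{-1}\|^{-4}\ge c.\tag{10}$$

**Step 3: the divergence.** The field $X$ is a sum of boundedly many outer products. Each vector in them is obtained from $e_1$ or $e_2$ by boundedly many applications of $W$, $W^T$, $\Pi$ and $P^TP$. Also,
$$d\Pi=-\mathcal O^+(d\mathcal O)\Pi-\big(\mathcal O^+(d\mathcal O)\Pi\big)^T.$$
So the differential of each vector is a sum of boundedly many terms $B(dW)v$ or $B(dW)^Tv$. As a linear map of $dW$, each term has squared Frobenius norm $\|B\|_F^2|v|^2\le N\|B\|^2|v|^2$.

Step 2 now gives $\mathbb E\|X\|_F^2\le C$ and $\mathbb E\|DX\|_F^2\le CN$. These derivatives are weak derivatives: on almost every coordinate line, $\Pi$ is a bounded rational function off a finite set, and so extends smoothly. By (F3), $\mathbb E\delta^2\le CN$.

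By Eq. (9), $\mathbb E[h(\Psi)\delta]=0$ for all smooth compactly supported $h$. Thus $\mathbb E[\delta\mid\Psi]=0$. Eqs. (9) and (10) give $\mathbb E[\theta\delta]\ge c$. By Cauchy–Schwarz,
$$\mathbb E\big(\theta-\mathbb E[\theta\mid\Psi]\big)^2\ge c/N.\tag{11}$$

**Step 4: the whole filter.** Draw $W'$ from the conditional law of $W$ given $\Psi$, conditionally independently of $W$. We have $\mathbb E\theta^4\le C/N^2$. This is immediate for $m=1$. For $m\ge2$, given $W_{HH}$ and $W_{HR}$, the variable $\theta$ is a centered Gaussian of variance at most $\sigma^2\|W\|^{2m-2}/N$.

Eq. (11) and the Paley–Zygmund inequality give a constant $c_1>0$ with
$$\Pr(\sqrt N|\theta-\theta'|\ge c_1)\ge c_1.$$

For $\ell\ge2$, the second moment of $\sqrt N(K_\ell)_{21}$ given $W_{HH}$ is at most $\|W_{HH}^{\ell-2}\|^2$. Fix $\beta\in(\sigma,1)$ and put $d_\ell=\sqrt N(K_\ell-K'_\ell)_{21}$. By (F1) and Markov's inequality, there is $C$ such that, with probability at least $c_1/2$,
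$$|d_m|\ge c_1,\qquad |d_\ell|\le C\beta^\ell\quad\text{for all }\ell .$$
These sequences form a compact set. On it, $\int|\sum_\ell d_\ell\hat g^\ell|^2d\omega$ is continuous, and it is positive by the identity theorem. Hence $\|K_{21}-K'_{21}\|\ge c_2/\sqrt N$ on this event.

An estimator based on $\Psi$ and independent randomness must then miss one of the two filters by at least $c_2/(2\sqrt N)$. By symmetry it misses $K_{21}$ by that much with probability at least $c_1/4$. ∎

### The optimal error for small recordings (Theorem 4)

**Step 1: the invisible perturbations.** Let $\mathcal H$ be the space of real power series $h=\sum h_{kl}z^kw^l$ with finite norm
$$\|h\|_{\mathcal H}^2=\sum h_{kl}^2\,\sigma^{-2(k+l)}.$$
This is the $L^2$ norm on the torus $|z|=|w|=1/\sigma$. Let $\mathcal I$ be the closed subspace of series that vanish on the curve $(\hat g(\omega),\overline{\hat g(\omega)})$. Define
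$$q(z,w)=(zw)^mp(1/z,1/w),\qquad\Theta=\frac{\sigma^{2m}q(z,w)}{p(\sigma^2z,\sigma^2w)} .$$
By Eq. (6), the denominator has no zeros for $|z|,|w|<\sigma^{-2}$. On the torus, $1/z=\sigma^2\bar z$ and $1/w=\sigma^2\bar w$, so $|\Theta|=1$. Thus $\Theta$ is a rational inner function [17], and multiplication by it is an isometry of $\mathcal H$.

We claim that $\mathcal I=\Theta\mathcal H$. The inclusion $\Theta\mathcal H\subset\mathcal I$ is immediate. For the converse, consider
$$\Omega=\{s:|a(s)|>\sigma,\ |a(-s)|>\sigma\}.$$
Its unique unbounded component contains the imaginary axis. A bounded component would lie in one half-plane and contradict the maximum principle for $a(s)$ or $a(-s)$. So $\Omega$ is connected.

If $h\in\mathcal I$, then $h(1/a(s),1/a(-s))$ vanishes on the imaginary axis and hence on $\Omega$. For $0<|z|<1/\sigma$, the function $h(z,\cdot)$ therefore vanishes at every zero of $q(z,\cdot)$ in $|w|<1/\sigma$. Taking radial limits and using continuity of roots, the same holds for almost every $z$ with $|z|=1/\sigma$.

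For all but finitely many such $z$, the function $\Theta(z,\cdot)$ is a finite Blaschke product with simple zeros. It thus divides $h(z,\cdot)$ in the one-variable Hardy space. So the square-integrable function $h/\Theta$ on the torus has no negative frequencies in $w$. By symmetry it has none in $z$, which proves the claim.

Evaluation at $(1,0)$ has norm $(1-\sigma^2)^{-1/2}$ on $\mathcal H$. Also $q(1,0)=1$ and $p(\sigma^2,0)=\prod_j(\sigma^2-a(\alpha_j))$. Therefore
$$\sup\{h(1,0):h\in\mathcal I,\ \|h\|_{\mathcal H}=1\}=\mathcal E.\tag{12}$$
Polynomial multiples of $q$ are dense in $\mathcal I$, because multiplication by $p(\sigma^2z,\sigma^2w)$ is invertible on $\mathcal H$.

**Step 2: the large-network spectrum.** Let $M$ be $W$ with neuron 2 deleted. Let $\mathbf c$ and $\mathbf b$ be that neuron's incoming and outgoing weights. Extend Eq. (2) to a function $S(z,w)$ by replacing $\bar z$ with $w$. Put $R_z=(I-zM)^{-1}$ and, for recorded $r\ne2$,
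$$d(z)=1-zW_{22}-z^2\mathbf c^TR_z\mathbf b,$$
$$\beta_r(z)=ze_r^TR_z\mathbf b,\qquad\eta_r(z,w)=z\mathbf c^TR_zR_w^Te_r .$$
Block inversion gives, for $r,r'\ne2$,
$$\begin{aligned}S_{22}&=\frac{1+zw\,\mathbf c^TR_zR_w^T\mathbf c}{d(z)d(w)},\qquad S_{2r}=\frac{\eta_r(z,w)}{d(z)}+S_{22}\,\beta_r(w),\\ S_{rr'}&=e_r^TR_zR_w^Te_{r'}+\beta_r(z)S_{2r'}+\frac{\beta_{r'}(w)\,\eta_r(w,z)}{d(w)} .\end{aligned}\tag{13}$$

Define vectors $x_{kl}$ by
$$(1-\sigma^2zw)R_zR_w^Te_1=\sum_{k,l\ge0} x_{kl}z^kw^l.$$
Normalized traces of words in $M,M^T$ converge to the moments of a circular element [18]. That element can be written $\sigma(\mathsf l_1+\mathsf l_2^*)$, where $\mathsf l_1,\mathsf l_2$ are free creation operators. By orthogonal invariance, the $(r,r')$ entry of a word converges in probability to $\delta_{rr'}$ times its limiting trace.

In this representation, $x_{kl}$ corresponds to $\sigma^{k+l}\mathsf l_1^k\mathsf l_2^l$ applied to the vacuum. Consequently,
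$$x_{kl}^Tx_{k'l'}\to\sigma^{2(k+l)}\delta_{kk'}\delta_{ll'},\qquad x_{kl}^TM^{k'}(M^T)^{l'}e_r\to0\quad(r\ne1).\tag{14}$$

By (F1), the series below have geometrically small tails in probability. Estimates for their coefficients therefore give estimates uniform on $|z|,|w|\le1$.

Conditioning on $M$ shows that $d-1$, $\beta_r$ and $\eta_r$ are $O_P(N^{-1/2})$, and that $S_{22}\to(1-\sigma^2zw)^{-1}$. Set
$$Z(z,w)=\sqrt N\,\big[(1-\sigma^2zw)\eta_1(z,w)+\beta_1(w)\big].$$
Its coefficients are $Z_{kl}=\sqrt N\mathbf c^Tx_{k-1,l}$ for $k\ge1$, and $Z_{0l}=\sqrt N\mathbf b^Tx_{0,l-1}$ for $l\ge1$. By Eq. (14), they converge to independent centered Gaussians of variance $\sigma^{2(k+l)}$.

Since $K=O_P(N^{-1/2})$, we have $S(z,0)=G(z)=I+K(z)+O_P(1/N)$. Hence
$$\sqrt N(1-\sigma^2zw)S_{21}=Z+o_P(1),\qquad\sqrt NK_{21}(z)=Z(z,0)+o_P(1).\tag{15}$$
This also gives the limiting law of the skew stated in the Results.

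**Step 3: the lower bound.** Take a polynomial $h\in\mathcal I$ of unit norm. Letting $\omega\to\infty$ shows that $h_{00}=0$. Define
$$\tilde{\mathbf c}=\sum_{k\ge1,\,l\ge0}h_{kl}\,\sigma^{2-2(k+l)}x_{k-1,l},\qquad\tilde{\mathbf b}=\sum_{l\ge1}h_{0l}\,\sigma^{2-2l}x_{0,l-1}.$$
These depend only on $M$, and $|\tilde{\mathbf c}|^2+|\tilde{\mathbf b}|^2\to\sigma^2$. Decompose orthogonally:
$$(\mathbf c,\mathbf b)=(\mathbf c^0,\mathbf b^0)+\frac t{\sqrt N}(\tilde{\mathbf c},\tilde{\mathbf b}).$$
A superscript $0$ denotes the network with $t$ set to zero. Given $W^0$, the variable $t$ is a centered Gaussian whose variance tends to one.

By Eq. (14), $Z=Z^0+th+o_P(1)$. For $r\ne1$, the functions $\beta_r$ and $\eta_r$ differ between the two networks by $o_P(N^{-1/2})$.

The quantities $d$ and $\mathbf c^TR_zR_w^T\mathbf c$ differ by $O_P(1/N)$. Indeed, each cross term is $t/\sqrt N$ times a conditionally centered Gaussian of variance $O_P(1/N)$, and the remaining term carries the factor $t^2/N$. In particular, $d^0$ has no zeros on the closed unit disk with probability tending to one, and then $W^0$ is stable.

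By Eq. (13), every entry of $S-S^0$ is $o_P(N^{-1/2})$, apart from the term
$$\frac{t\,h(z,w)}{\sqrt N(1-\sigma^2zw)}$$
in $S_{21}$ and its counterpart in $S_{12}$. These terms vanish on the frequency curve. The remainders vanish at $(0,0)$, so the Schwarz lemma bounds them on that curve by $o_P(N^{-1/2})|\hat g(\omega)|$. Since $g\in L^2$,
$$T\int\|S(\omega)-S^0(\omega)\|_F^2\,\frac{d\omega}{2\pi}=o_P(1).$$

The left side bounds the squared Hilbert–Schmidt distance between the two covariance operators on $[0,T]$. Both operators are bounded below, because $S\succeq(1+\|W\|)^{-2}I$. The relative entropy of the two Gaussian recordings thus tends to zero in probability, and so does their total variation distance.

We may therefore give the estimator data from $W^0$, changing its success probability by $o(1)$. Given $W^0$, those data are independent of $t$, while
$$\sqrt NK_{21}(1)=Z^0(1,0)+t\,h(1,0)+o_P(1).$$
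Among intervals of a given length, a centered Gaussian gives most mass to the centered one. The limit superior in the theorem is thus at most $\Pr(|h(1,0)\mathsf Z|\le x)$. Optimizing over $h$ with Eq. (12) proves the lower bound.

**Step 4: attainment.** For a real, smooth, compactly supported kernel $\kappa$, define the real linear functional
$$\Lambda_\kappa h=\int\hat\kappa(\omega)\,\frac{h(\hat g,\overline{\hat g})}{1-\sigma^2|\hat g|^2}\,\frac{d\omega}{2\pi}.$$
These functionals have common kernel $\mathcal I$, so their representing vectors are dense in $\mathcal I^\perp$. By Eq. (12), we can choose $\kappa$ so that $h\mapsto\Lambda_\kappa h-h(1,0)$ has norm at most $\mathcal E+\varepsilon'$, for any $\varepsilon'>0$.

Put $\tilde\theta=\int\hat\kappa\,S_{21}\,d\omega/2\pi$. By Eq. (15), $\sqrt N(\tilde\theta-K_{21}(1))$ converges to a centered Gaussian of standard deviation at most $\mathcal E+\varepsilon'$.

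Estimate $\tilde\theta$ by averaging $y_1\cdot(\kappa*y_2)$ over the times at which the convolution uses only recorded data. Given $W$, this Gaussian quadratic form is unbiased. Its variance is at most $C\|\kappa\|_2^2\sup_\omega\|S\|^2/T$, which is at most $C_\kappa/(\tau N)$ with probability tending to one. Taking $\varepsilon'$ small and then $\tau$ large completes the proof. ∎

### The limit of high firing rates (Theorem 5)

Use independent Poisson processes of rates $\nu_i$ on $[-t_0,T]$ as a reference measure. Let $B_i^{\lambda_0}$ be their centered counts divided by $\sqrt{\nu_i}$.

Along any sequence $\lambda_0\to\infty$, couple these processes to converge uniformly, almost surely, to Brownian motions $B_i$. Make the couplings independent across neurons, and across the increments on $[-t_0,0]$ and $[0,T]$.

Write $\lambda_i/\nu_i=1+\epsilon_i$. By Taylor expansion and integration by parts in the convolution, $\sqrt{\nu_i}\,\epsilon_i$ converges uniformly to $x_i$, where $x=Wg*dB$. The likelihood ratio $\Lambda^{\lambda_0}_W$ of the full spiking network satisfies
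$$\log\Lambda_W^{\lambda_0}=\sum_i\int\sqrt{\nu_i}\log(1+\epsilon_i)\,dB_i^{\lambda_0}+\sum_i\int\nu_i\big[\log(1+\epsilon_i)-\epsilon_i\big]dt .$$
Stochastic integrals converge in probability when their adapted integrands and martingale integrators converge uniformly in probability, provided the integrators have bounded expected quadratic variation [19, Thm. 2.2]. Hence
$$\Lambda_W^{\lambda_0}\to\Lambda_W=\exp\Big(\int x\cdot dB-\tfrac12\int|x|^2dt\Big)$$
in probability. The limit is the likelihood ratio of the linear system (1) started from rest.

Since $\mathbb E\Lambda_W^{\lambda_0}\le1=\mathbb E\Lambda_W$, Scheffé's lemma gives convergence in $L^1$. For unbounded $\phi$, the density $\Lambda_W^{\lambda_0}$ describes the event of no explosion, whose probability therefore tends to one.

Condition on all coupled variables belonging to the recorded neurons on $[0,T]$. By independence, this yields the likelihood ratios of the observed data in both models. They also converge in $L^1$, and by dominated convergence they do so on average over any prior.

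Total variation distances therefore converge. So do least Bayes risks: the additional coupled variables act only as randomization, and the risk of any rule changes by at most the bound on the loss times the averaged $L^1$ distance.

Finally, $g*y$ and its first $m-1$ derivatives form a stable Ornstein–Uhlenbeck process with nondegenerate stationary covariance. Its law at time $0$ converges in total variation to the stationary law as $t_0\to\infty$. The same then holds for the recording. ∎
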